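# How Well Do Controlled Latent States Approximate Hitting Times?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study events that occur when a hidden diffusion, driven by an observed covariate path, first reaches a threshold. This mechanism serves as a benchmark for survival models built on controlled differential equations (CDEs) and signatures, and we determine how much log-likelihood these models must lose on it. The true log-intensity responds to the half-derivative of the covariate. As a result, on a ball of $\alpha$-Hölder paths with $1/2<\alpha<1$, the signature model of depth $N$ on a grid of mesh $h$ has bias of exact order $(h+N^{-2})^{2\alpha-1}$. The best CDE with $p$ latent states has bias $\exp(-\Theta(\sqrt p))$. For fractional Brownian covariates with Hurst index $H>1/2$, the least loss caused by sampling is asymptotic to a constant times $h^{2H-1}$, and we identify the constant.

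## 1 Introduction

Many events are threshold crossings: a firm defaults when its reserves run out, and an engine fails when its wear reaches a limit (Lee & Whitmore, 2006). Usually the crossing quantity is hidden and only some of its drivers are recorded. A survival model must then infer from those drivers how close each individual is to the threshold.

**Learning with Controlled Latent States.** Bleistein et al. (2024) model the log-intensity as the solution of a CDE driven by the covariates. They fit it with a neural CDE (Kidger et al., 2020) or with a linear function of the truncated signature, called CoxSig. Their risk bound assumes that a CDE generates the data. It has a discretization term of order $h^2$ and a truncation term with a factorial denominator. Their first experiment, however, uses the hitting time of a partially observed Ornstein–Uhlenbeck process. They regard this setting as nearly well specified, because signatures linearize controlled equations. We ask *how far from well specified it is*. The hidden state solves a controlled equation, but the intensity also averages over the hidden noise and conditions on survival.

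**From First Passages to Intensities.** Given the covariate, the event is a Brownian first passage through a moving barrier. It has a continuous density if the barrier is Hölder with exponent above $1/2$ (Taillefumier & Magnasco, 2013; Lee, 2018). For a Brownian barrier its law is singular (Krylov, 2016; Benjamini & Shamov, 2018). Liang & Borovkov (2024) and Liang (2026) differentiate crossing probabilities with respect to the barrier. The link between heat flux and half-derivatives is classical, including for moving boundaries (Lewis & Murray, 1995). We need a quantitative form of it for the log-intensity under rough perturbations.

**Approximation Rates.** Horvath et al. (2026) obtain signature truncation rates that are optimal over a smoothness class of integral functionals of diffusions. Gusev et al. (2026) obtain optimal sampling rates for targets that are CDE outputs. Our target is a single functional that no finite-dimensional CDE represents, and our lower bounds hold for that functional itself. Root-exponential rates go back to Newman (1964) and are known for Markovian approximations of fractional kernels (Bayer & Breneis, 2023). Song (2026) proves such lower bounds for predictors of fractional noise built from exponential modes. Our lower bound concerns a nonlinear target and allows arbitrary nonlinear dynamics.

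**Contributions.** We prove matching upper and lower bounds on the bias in terms of the mesh, the signature depth and the latent dimension. They separate the two model classes of Bleistein et al. (2024). A bias of $\varepsilon$ requires a signature of depth of order $\varepsilon^{-1/(4\alpha-2)}$, whose size is exponential in that depth, but a CDE with only of order $\log^2(1/\varepsilon)$ states. We also find the exact asymptotic cost of sampling for fractional Brownian covariates.

**Summary.** Section 2 describes the model. Section 3 gives the worst-case rates, and Section 4 treats fractional Brownian covariates. The proofs are in the supplementary material.

## 2 Modelling Hitting Times with Controlled Latent States

### 2.1 The Data

Fix $\omega\ge0$, $\mu\in\mathbb R$, $\sigma>0$ and $w_0<w_\star$. For a covariate path $x:[0,\tau]\to\mathbb R$ and an unobserved Brownian motion $B$, let
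$$dw_t=-\omega(w_t-\mu)\,dt+dx_t+\sigma\,dB_t,\qquad T=\inf\{t:w_t\ge w_\star\}.$$
Predictions are scored on a fixed window $I=[\tau_0,\tau]$, where $0<\tau_0<\tau$. We write $[x]_\alpha$ for the $\alpha$-Hölder seminorm.

**Assumption 1.** The covariate belongs to $\mathcal X=\{x:x_0=0,\ [x]_\alpha\le L\}$, where $L>0$ and $1/2<\alpha\le1$. We set $\gamma=\alpha-1/2$.

Let $S(t,x)=\mathbb P(T>t)$ and let $f(t,x)$ be the density of $T$. Both depend on $x$ only up to time $t$. The true log-intensity is $z_\star=\log(f/S)$.

### 2.2 The True Intensity

Extend paths by zero to negative times, and set
$$D^{1/2}\xi(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{\xi_t-\xi_{t-v}}{v^{3/2}}\,dv,\qquad \mathcal D=\frac{\sqrt2}{\sigma}D^{1/2}.$$

**Proposition 2.1.** *Fix $\Lambda\ge1$. Suppose that $x$ and $\tilde x$ start at $0$, have $\alpha$-seminorms at most $\Lambda$, and satisfy $|x-\tilde x|\le\Lambda r^\alpha$ on $[0,t]$. As $r\to0$, uniformly over these paths and $t\in I$,*
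$$z_\star(t,x)-z_\star(t,\tilde x)=\mathcal D(x-\tilde x)(t)+O(r^{4\gamma/3}),$$
*and the first term on the right is $O(r^\gamma)$.*

A fluctuation of duration $r$ is therefore amplified by a factor of order $r^{-1/2}$.

### 2.3 Three Classes of Predictors

- **Sampled predictors.** $\mathcal M_h$ consists of all measurable $z(t,x)$ that depend only on $t$ and the samples $x_{jh}$ with $jh\le t$.
- **CoxSig.** Let $x^h_t=x_{h\lfloor t/h\rfloor}$ and $x^0=x$. The class $\mathcal S_{N,h}$ consists of the maps $z(t,x)=\theta^\top\mathbf S_N(x^h_{[0,t]})$. Here $\mathbf S_N$ collects the iterated integrals of orders $0,\dots,N$ of $s\mapsto(s,x^h_s)$, with jumps traversed linearly. The vector $\theta$ is unrestricted and does not depend on $t$.
- **CDEs.** $\mathcal C_p$ consists of the maps $z(t,x)=\theta^\top Z_t$, where $dZ=G_0(Z)\,dt+G_1(Z)\,dx$ and $Z_0=0\in\mathbb R^p$. The vector fields are smooth and compactly supported.

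Integrals against $x$ are Young integrals (Friz & Victoir, 2010).

## 3 Theoretical Guarantees

### 3.1 The Approximation Problem

The negative log-likelihood of $z$ on $I$ is $\int_Ie^{z}\mathbf 1_{T\ge t}\,dt-z(T,x)\mathbf 1_{T\in I}$. Its expected excess over that of $z_\star$ is
$$\mathrm{KL}(z,x)=\int_I\varphi\big(z(t,x)-z_\star(t,x)\big)f(t,x)\,dt,\qquad\varphi(s)=e^s-1-s.$$
The bias of a class $\mathcal Z$ is $\mathrm{Bias}(\mathcal Z)=\inf_{z\in\mathcal Z}\sup_{x\in\mathcal X}\mathrm{KL}(z,x)$.

### 3.2 Sharp Bounds on the Bias

**Theorem 3.1.** *Let $1/2<\alpha<1$. There are $c,C>0$ such that, for all small $h$ and all large $N$ and $p$,*
$$c\,h^{2\alpha-1}\le\mathrm{Bias}(\mathcal M_h)\le C\,h^{2\alpha-1},\tag{i}$$
$$c\,(h+N^{-2})^{2\alpha-1}\le\mathrm{Bias}(\mathcal S_{N,h})\le C\,(h+N^{-2})^{2\alpha-1},\tag{ii}$$
$$e^{-C\sqrt p}\le\mathrm{Bias}(\mathcal C_p)\le e^{-c\sqrt p}.\tag{iii}$$
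*Part (ii) includes $h=0$. For $\alpha=1$ the same bounds hold, except that the upper bound in (ii) becomes $C_\epsilon(h+N^{-2})^{1-\epsilon}$ for every $\epsilon>0$.*

Several comments are in order.

1. Already for Lipschitz covariates, which are those of the theory in Bleistein et al. (2024), sampling costs $h$ instead of $h^2$. Truncation costs at least $cN^{-2}$.
2. CoxSig attains the sampling limit (i) exactly when $N\gtrsim h^{-1/2}$. A CDE attains it with $O(\log^2(1/h))$ states. To see this, feed it the polygonal interpolation delayed by one step, and combine (iii) with Proposition 2.1.
3. The obstruction for CoxSig appears when the covariate stops moving. Its log-intensity is then a polynomial in time, whereas the true response to a brief movement relaxes like an inverse square root.
4. The function $\mathrm{KL}$ is convex in the CoxSig coefficients and continuous on the compact set $\mathcal X$. By the minimax theorem, for each $(N,h)$ there is a covariate law under which the lower bound in (ii) holds in expectation for every $\theta$.
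5. The lower bound in (iii) uses only Lipschitz paths. It holds for all Lipschitz vector fields and all measurable readouts of $(t,Z_t)$, so it covers neural vector fields of any size. In particular, no finite-dimensional CDE is well specified.

## 4 The Fractional Brownian Benchmark

Now let the covariate be a standard fractional Brownian motion $X$ with index $H\in(1/2,1)$, independent of $B$. To define the limiting constant, take a two-sided version of $X$. Let $e$ be $X$ minus the path that interpolates it linearly at $0,-1,-2,\dots$ and vanishes at positive times. Set
$$V_H=\int_0^1\operatorname{Var}\big(D^{1/2}e(s)\,\big|\,X_{-1},X_{-2},\dots\big)\,ds.$$

**Theorem 4.1.** *As $h\to0$,*
$$\inf_{z\in\mathcal M_h}\mathbb E\,\mathrm{KL}(z,X)\sim\frac{V_H}{\sigma^2}\,\mathbb P(T\in I)\,h^{2H-1},\qquad\text{where}\quad\frac{\Gamma(2H-1)\sin(\pi H)}{\Gamma(H)^2}\le V_H<\infty.$$

The benchmark of Bleistein et al. (2024) is driven by the sum of four independent channels with $H=0.6$. This sum is twice a standard fractional Brownian motion and is independent of the differences between channels. The theorem therefore applies with $4V_H$ in place of $V_H$. Every predictor loses at least a constant times $h^{0.2}$, and asymptotically it takes 32 times as many samples to halve the optimal loss.

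## 5 Conclusion

Threshold events lie outside every finite-dimensional CDE model, but a small latent state approximates them very well. Linearizing in the signature space gives up this efficiency and leaves a bias that decays only polynomially in the depth.

**Limitations.** We study bias, and do not address estimation or optimization. Part (iii) counts latent states rather than network weights, and our construction uses stiff vector fields. The lower bounds in (ii) and (iii) are worst-case bounds, and we have not proved them on average under the fractional Brownian law. Finally, the results concern the continuous-time event, whereas simulations detect crossings on a grid.

---

# Supplementary Material

Constants may depend on the model parameters, the window and the exponents. For a seminorm bound $\Lambda\ge1$, the notation $U\preceq V$ means $U\le C\Lambda^CV$ with $C$ independent of $\Lambda$. This polynomial dependence is needed only for Theorem 4.1.

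## A Supplementary Mathematical Elements

### A.1 The Moving Barrier

The process $M_t=\sigma\int_0^te^{\omega s}dB_s$ is a Brownian motion run with the clock $u(t)=\sigma^2\int_0^te^{2\omega s}ds$. Solving the equation for $w$ gives $T=\inf\{t:M_t\ge g^x_t\}$, where
$$g^x_t=e^{\omega t}(w_\star-\mu-x_t)-(w_0-\mu)+\omega\int_0^te^{\omega s}x_s\,ds.\tag{1}$$
Note that $g^x_0=a:=w_\star-w_0>0$. For a general barrier $g$, write $f_g$ and $S_g$ for the density and the survival function. Let $q_g(t,\cdot)$ be the density of the gap $g_t-M_t$ on $\{T>t\}$, and set $k(v,y)=y(2\pi v^3)^{-1/2}e^{-y^2/2v}$.

We use the following known result, written in the clock $u$.

**Theorem A.1** (Lee, 2018; see Peskir, 2002, for smooth barriers). *If $g_0>0$ and $g$ is Hölder with exponent above $1/2$, then $f_g$ exists and is continuous. Moreover, $f_g(t)=u'(t)\lim_{y\downarrow0}q_g(t,y)/(2y)$, and*
$$f_g+K_gf_g=b_g,\tag{2}$$
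*where $b_g(t)=u'(t)k(u(t),g_t)$ and $K_g\phi(t)=u'(t)\int_0^tk\big(u(t)-u(s),g_t-g_s\big)\phi(s)\,ds$.*

Direct computation gives
$$|k|\le C\min(|y|v^{-3/2},v^{-1},y^{-2}),\qquad|\partial_vk|\le C|y|v^{-5/2},$$
$$|\partial_yk|\le Cv^{-3/2},\qquad|\partial_yk-(2\pi v^3)^{-1/2}|\le Cy^2v^{-5/2}.\tag{3}$$
If a Volterra kernel is bounded by $A(t-s)^{\gamma-1}$, the $j$-th power of its operator has supremum norm at most $(A\Gamma(\gamma)\tau^\gamma)^j/\Gamma(j\gamma+1)$. Hence $(1+K_{g^x})^{-1}$ is bounded uniformly on $\mathcal X$.

### A.2 Stability with Respect to the Barrier

**Lemma A.2.** *Let $\beta\in(1/2,1]$, $t\in[\tau_0/2,\tau]$, $g_0\in[a/2,2a]$ and $[g]_\beta\le\Lambda$.*

*(a) We have $\|f_g\|_\infty\preceq1$, and $|f_g(t)-f_g(s)|\preceq(t-s)^{\beta-1/2}$ for $s\le t$.*

*(b) We have $|\log f_g(t)|+|\log S_g(t)|\preceq1$.*

*(c) If $g$ and $\tilde g$ are two such barriers starting at $a$, and $\zeta=g-\tilde g$, then*
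$$\Big|\log\frac{S_g(t)}{S_{\tilde g}(t)}\Big|\preceq\sup_{s\le t}|\zeta_s|,\qquad\Big|\log\frac{f_g(t)}{f_{\tilde g}(t)}\Big|\preceq|\zeta_t|+\sup_{s<t}\frac{|\zeta_t-\zeta_s|}{(t-s)^\beta}.$$

*Proof.* Define $\delta$ by $\Lambda\delta^{\beta-1/2}=c_0$, where $c_0$ is a sufficiently small constant.

(a) We have $\|b_g\|_\infty\preceq1$, because at each time $s$ either $g_s\ge a/4$ or $s^\beta\ge a/(4\Lambda)$. Split the integral in (2) at lag $\delta$. For larger lags use $|k|\le C/v$ and $\int f_g\le1$. This gives
$$\|f_g\|_\infty\le\|b_g\|_\infty+Cc_0\|f_g\|_\infty+C/\delta,$$
which proves the first bound.

The second bound is trivial if $s<\tau_0/4$. Otherwise subtract (2) at times $t$ and $s$, and put $d=t-s$. The source terms differ by $\preceq d^\beta$. Lags $v\le2d$ contribute $\preceq d^{\beta-1/2}$. For larger lags, (3) bounds the difference of the kernels by $C\Lambda d^\beta v^{-3/2}$, whose integral has the same order.

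(b) Restart the process at time $t-\delta$ with a gap in $[\sqrt\delta,2\sqrt\delta]$. In the corresponding equation (2), the source is at most $C/\delta$ on $[t-\delta,t]$ and at least $c/\delta$ on $[t-\delta/2,t]$. The operator has norm at most $Cc_0$. The restarted density is therefore at least $c/(2\delta)$ on $[t-\delta/2,t]$.

It remains to bound the probability of surviving to $t-\delta$ with such a gap. Take the polygonal interpolation of $g$ with step $\delta$, and subtract the affine function that goes from $g_0$ to $\frac32\sqrt\delta$ on $[0,t-\delta]$. Call the result $\phi$. It suffices that $|M-\phi|<\sqrt\delta/4$ on this interval. Since $\phi_0=0$ and $|\phi'|\le C\delta^{-1/2}$, the Cameron–Martin formula and the Brownian small-ball estimate give this event probability at least $e^{-C/\delta}$. The same construction on $[0,t]$ gives $S_g(t)\ge e^{-C/\delta}$.

(c) If $M^\circ$ is the bridge of $M$ on $[0,t]$, then
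$$q_g(t,y)=\frac{e^{-(g_t-y)^2/2u(t)}}{\sqrt{2\pi u(t)}}\;\mathbb P\Big(M^\circ_s+\tfrac{u(s)}{u(t)}(g_t-y)<g_s\ \text{ for all }s\le t\Big).$$
The constraint is jointly convex in $(M^\circ,g)$. Gaussian measures are log-concave (Prékopa, 1973), so $q_g(t,y)$ is log-concave in $g$. It is also nondecreasing in $g$ when $g_t$ is fixed. Both properties pass to $f_g(t)$ by Theorem A.1. Likewise, $S_g(t)$ is log-concave and nondecreasing in $g$.

A concave function $\psi$ on $[-1,1]$ satisfies $|\psi(s)-\psi(0)|\le2\|\psi\|_\infty|s|$. By (b), adding a function $\eta$ to $\tilde g$ therefore changes both logarithms by $\preceq|\eta_0|+[\eta]_\beta$, provided this norm is at most $a/2$.

For $S$, enclose $g$ between the barriers $\tilde g\pm\sup_{s\le t}|\zeta_s|$. For $f$, enclose it between $\tilde g+\zeta_t\pm A|t-\cdot|^\beta$, where $A$ is the supremum of ratios in the statement. Monotonicity gives the claim when these perturbations have norm at most $a/2$. Otherwise the claim follows directly from (b). ∎

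### A.3 The Half-Derivative Expansion

The next lemma allows the perturbation to grow away from the prediction time, as the error of a polynomial approximation does.

**Lemma A.3.** *Let $\epsilon>0$, $t\in I$ and $0<r\le\delta\le\min(\tau_0/4,1/2)$. Let $x$ and $\tilde x$ start at $0$ and have $\alpha$-seminorms at most $\Lambda$. Suppose that $\xi=x-\tilde x$ satisfies*
$$|\xi_s|\le\Lambda r^\alpha\big(1+(t-s)/\delta\big)^{1/2}\qquad(s\le t).$$
*Then $R=z_\star(t,x)-z_\star(t,\tilde x)-\mathcal D\xi(t)$ satisfies*
$$|R|+|\mathcal D\xi(t)|+\Big|\log\frac{f(t,x)}{f(t,\tilde x)}\Big|\preceq r^{\gamma-\epsilon},\tag{4}$$
$$f(t,\tilde x)\,|R|\preceq E:=r^{-\epsilon}\big(r^\gamma\delta^\gamma+r^\alpha\delta^{-1/2}\big).\tag{5}$$

*Proof.* We work on $[0,t]$ and may assume that $\beta=(1+\epsilon)/2$ is less than $\alpha$. Let $\chi$ equal $0$ before $t-2\delta$ and $1$ after $t-\delta$, and be affine in between. Put $\tilde g=g^{\tilde x}$, $\tilde f=f_{\tilde g}$ and $\zeta_s=-e^{\omega s}\chi_s\xi_s$.

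*The distant past.* By (1),
$$g^x_s-(\tilde g_s+\zeta_s)=-e^{\omega s}(1-\chi_s)\xi_s+\omega\int_0^se^{\omega v}\xi_v\,dv.$$
The first term has absolute value $\preceq r^\alpha\delta^{-\beta}(t-s)^\beta$. The second has Lipschitz constant $\preceq r^\alpha\delta^{-1/2}$. Lemma A.2(c) gives
$$\Big|\log\frac{f(t,x)}{f_{\tilde g+\zeta}(t)}\Big|+\Big|\log\frac{S(t,x)}{S(t,\tilde x)}\Big|\preceq r^\alpha\delta^{-\beta}\le E.\tag{6}$$

*The recent past.* We have $\|\zeta\|_\infty\preceq r^\alpha$ and $[\zeta]_\alpha\preceq1$, hence $[\zeta]_\beta\preceq r^{\alpha-\beta}$. Let $\Delta=f_{\tilde g+\zeta}-\tilde f$, which vanishes before $t-2\delta$. On $[t-2\delta,t]$, Lemma A.2 gives
$$|\Delta|+|\log(f_{\tilde g+\zeta}/\tilde f)|\preceq r^{\alpha-\beta}.\tag{7}$$
Splitting the integral that defines $\mathcal D$ at lags $r$ and $\delta$ gives $|\mathcal D\xi(t)|\preceq r^\gamma\log(1/r)$. Together with (6) and (7), this proves (4).

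By (2),
$$\Delta(t)=(b_{\tilde g+\zeta}-b_{\tilde g})(t)-K_{\tilde g+\zeta}\Delta(t)-(K_{\tilde g+\zeta}-K_{\tilde g})\tilde f(t).$$
The first two terms have absolute values $\preceq r^\alpha$ and $\preceq\delta^\gamma r^{\alpha-\beta}$. In the third, apply the mean value theorem in $y$. Then use the last bound in (3), Lemma A.2(a) with exponent $\alpha$, and
$$u'(t)\big(u(t)-u(t-v)\big)^{-3/2}=\sigma^{-1}e^{-\omega t}v^{-3/2}(1+O(v)).$$
The third term, with its sign, becomes
$$\frac{\tilde f(t)}{\sigma\sqrt{2\pi}}\int_0^t\frac{\xi_t-e^{-\omega v}\chi_{t-v}\xi_{t-v}}{v^{3/2}}\,dv,$$
up to an error $\preceq\int_0^t\min(v,r)^\alpha v^{\gamma-3/2}dv\le Cr^{2\gamma}\log(1/r)$. Replacing $e^{-\omega v}\chi_{t-v}$ by $1$ and extending the integral to infinity costs $\preceq r^\alpha\delta^{-1/2}\log(1/r)$. Thus $|\Delta(t)-\tilde f(t)\mathcal D\xi(t)|\preceq E$.

Finally, (7) and Taylor's formula give $|\Delta(t)-\tilde f(t)\log(f_{\tilde g+\zeta}/\tilde f)(t)|\preceq r^{2(\alpha-\beta)}\le E$. Combining these two bounds with (6) proves (5). ∎

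**Proof of Proposition 2.1.** Take $\delta=\sqrt r$ and $\epsilon\le\gamma/6$, so that $E\le2r^{4\gamma/3}$. Lemma A.2(b) bounds $f(t,\tilde x)$ from below. Moreover, $|\mathcal D\xi(t)|\le C\int_0^\infty\min(v,r)^\alpha v^{-3/2}dv\le Cr^\gamma$. ∎

### A.4 Polynomial Approximation

We use two classical facts about a polynomial $P$ of degree at most $n$ that is bounded by $1$ on an interval of length $\ell$. Markov's inequality gives $|P'|\le2n^2/\ell$ on that interval. If $s_0$ is an endpoint, the Bernstein–Walsh inequality gives
$$|P(s)|\le\exp\big(Cn\sqrt{|s-s_0|/\ell}\big)\qquad(s\in\mathbb C,\ |s-s_0|\le\ell).\tag{8}$$
The following is a form of the Jackson–Timan theorem in which the kernel is a polynomial.

**Lemma A.4.** *For $n\ge2$ there is an operator $\Pi_ny(v)=\int_0^1\pi_n(v,v')y(v')\,dv'$ with the following properties. The kernel $\pi_n$ is a polynomial of degree at most $4n$ in each variable, and $\Pi_ny(0)=0$. If $y(0)=0$, $[y]_\alpha\le\Lambda$ and $\|\bar y-y\|_\infty\le\Lambda n^{-2\alpha}$, then*
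$$[\Pi_n\bar y]_\alpha\le C\Lambda,\qquad|\Pi_n\bar y(v)-y(v)|\le C\Lambda\big(\sqrt{1-v}/n+n^{-2}\big)^\alpha.$$

*Proof.* Work on $[-1,1]$, viewed as the height on the unit sphere of $\mathbb R^3$. Let $J_n$ be spherical convolution with the probability density proportional to $(\sin(n\Theta/2)/\sin(\Theta/2))^8$, where $\Theta$ is the angular distance. This density is a polynomial of degree at most $4n$ in $\cos\Theta$, and $\mathbb E\Theta^2\le Cn^{-2}$. Height is uniformly distributed on the sphere, so integrating out the longitude shows that $J_n$ has a polynomial kernel of the required degrees. With $\phi$ a uniform angle,
$$J_ny(s)=\mathbb E\,y\big(s\cos\Theta+\sqrt{1-s^2}\sin\Theta\cos\phi\big).$$
It follows that $|J_ny(s)-y(s)|\le C\Lambda(\sqrt{1-s^2}/n+n^{-2})^\alpha$.

For Lipschitz $y$, the same formula gives $|(J_ny)'|\le C[y]_1$ on $|s|\le1-n^{-2}$, and (8) extends this bound to $[-1,1]$. For any $d>0$, a Hölder function $y$ is the sum of a function with Lipschitz constant at most $C\Lambda d^{\alpha-1}$ and a function bounded by $C\Lambda d^\alpha$. Taking $d=|s-s'|$ yields $[J_ny]_\alpha\le C\Lambda$.

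Next, $J_n(\bar y-y)$ is bounded by $\Lambda n^{-2\alpha}$, so Markov's inequality bounds its $\alpha$-seminorm by $C\Lambda$. To define $\Pi_n$, return to $[0,1]$ and subtract the value at the left endpoint, which is $O(\Lambda n^{-2\alpha})$. ∎

**Lemma A.5.** *For each $\Lambda$ there are $C$ and $\vartheta<1$ with the following property. Let $F$ be a finite-dimensional space of $\alpha$-Hölder functions on $[0,1]$ that vanish at $0$. For every $m$ there is a polynomial $P_m$ on $\mathbb R\times F$, of degree at most $m$, such that*
$$|z_\star(t,y(\cdot/t))-P_m(t,y)|\le C\vartheta^m\qquad(t\in I,\ y\in F,\ [y]_\alpha\le\Lambda).$$

*Proof.* Write (2) as an equation for $v\mapsto f(tv)$ on $[0,1]$. By (1), $g_{tv}$ is holomorphic in $(t,y)$. Let $t$ range over a small complex neighbourhood of $I$, and let $y$ be complex with $[y]_\alpha\le2\Lambda$. The ratio $(u(tv)-u(tv'))/(v-v')$ then stays in a compact subset of the right half-plane. The kernel is therefore holomorphic and bounded by $C(v-v')^{\gamma-1}$. The source is holomorphic and bounded, since $g_{tv}=a+O(v^\alpha)$.

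The Neumann series converges uniformly, so $f(t)$ and $S(t)=1-t\int_0^1f(tv)\,dv$ are bounded and holomorphic. By Lemma A.2(b) and Cauchy's estimates, $\Phi(t,y)=\log(f(t)/S(t))$ is bounded and holomorphic within a fixed distance of the real parameter set in the statement. None of these bounds depends on $F$.

Let $\psi$ map the unit disc conformally onto a sufficiently thin neighbourhood of $[0,1]$, with $\psi(0)=0$ and $\psi(\vartheta)=1$ for some $\vartheta\in(0,1)$. Consider
$$s\mapsto\Phi\big(\tau+\psi(s)(t-\tau),\,\psi(s)y\big).$$
Its $j$-th Taylor coefficient is bounded by $C$ and is a polynomial of degree at most $j$ in $(t,y)$. Truncate the series at order $m$, evaluate it at $s=\vartheta$, and take the real part. ∎

## B Proofs

On $I\times\mathcal X$ the density $f$ is bounded above and below. Also $\varphi(s)\ge\varphi(-|s|)$, and $s\mapsto\varphi(-s)$ is convex and increasing on $[0,\infty)$ and at least $s^2/3$ on $[0,1]$. Jensen's inequality gives the first of the bounds
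$$c\min\big(1,\|z-z_\star\|_{L^1(I)}\big)^2\le\mathrm{KL}(z,x)\le C\|z-z_\star\|_{L^\infty(I)}^2.\tag{9}$$
The second holds whenever $\|z-z_\star\|_{L^\infty(I)}\le1$.

### B.1 Proof of Theorem 3.1(i)

At time $t$, let $\tilde x$ interpolate the available samples linearly and stay constant after the last one. Then $[\tilde x]_\alpha\le3L$, and $|x-\tilde x|\le Lh^\alpha$ on $[0,t]$. By Proposition 2.1, the predictor $z_\star(t,\tilde x)$ has error $O(h^\gamma)$.

Conversely, the paths $x^\pm_t=\pm\frac L{2\pi}h^\alpha\sin(2\pi t/h)$ belong to $\mathcal X$ and have the same samples. On the whole line, $D^{1/2}e^{i\nu t}=(i\nu)^{1/2}e^{i\nu t}$. Removing the negative times changes $\mathcal Dx^\pm$ by $O(h^\alpha)$ on $I$. Hence
$$z_\star(t,x^+)-z_\star(t,x^-)=c\,h^\gamma\sin(2\pi t/h+\pi/4)+o(h^\gamma)$$
with $c>0$. Every $z\in\mathcal M_h$ has $L^1$ error at least $c'h^\gamma$ on one of the two paths. Both bounds now follow from (9). ∎

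### B.2 Proof of the Lower Bound in Theorem 3.1(ii)

Put $r=N^{-2}$. If $h>r$, the bound follows from (i), since $\mathcal S_{N,h}\subset\mathcal M_h$. Assume that $h\le r$.

Call a path a *switching path* if it starts at $0$ and rests at the levels $0$ and $Lr^\alpha$, moving between them by linear ramps of duration $r$. Its increments are at most $Lr^\alpha\min(1,|t-s|/r)$, so it belongs to $\mathcal X$. Let $\tau_1$ be the midpoint of $I$.

**Claim.** *There is $c>0$ such that the following holds for all large $N$. Let $z\in\mathcal S_{N,h}$ and $t_0\in[\tau_0,\tau_1]$, and let $x$ be a switching path that is constant after $t_0$. Let $x^+$ be obtained from $x$ by adding one switch on $[t_0,t_0+r]$. Then there are $x^*\in\{x,x^+\}$ and $V\in[3,|I|N^2/2]$ such that*
$$\int_{t_0}^{t_0+Vr}|z-z_\star|(t,x^*)\,dt\ge c\,r^\gamma\cdot Vr.$$

We prove the claim by rescaling to an entire function, as in Bernstein's work on the approximation of $|x|$. Suppose that it fails along a sequence $N\to\infty$, with constants $c_N\to0$.

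Both filled-forward paths are constant after $t_0+2r$. By Chen's identity, there is a polynomial $Q_N$ of degree at most $N$ such that
$$Q_N(v)=\pm r^{-\gamma}\big(z(t_0+rv,x^+)-z(t_0+rv,x)\big)\qquad(v\ge2),$$
where the sign is that of the added ramp. By Proposition 2.1, the same expression for $z_\star$ equals $Q(v)+O(r^{\gamma/3})$ uniformly in $v$, where
$$Q(v)=\frac{4L}{\sigma\sqrt{2\pi}}\big(\sqrt v-\sqrt{v-1}\big).$$
The failure of the claim gives
$$\int_2^V|Q_N-Q|\,dv\le(2c_N+Cr^{\gamma/3})\,V\qquad\text{for all }V\in[3,|I|N^2/2].$$
The polynomials $P_N(V)=(V-2)^{-1}\int_2^VQ_N$ are therefore uniformly bounded on these intervals, and they converge pointwise on $[3,\infty)$ to $(V-2)^{-1}\int_2^VQ$.

The degrees are at most $N$ and the intervals have length of order $N^2$. By (8), the sequence is bounded on every compact subset of $\mathbb C$. Montel's theorem gives an entire subsequential limit $P$. The entire function $((V-2)P(V))'$ equals $Q$ on $(3,\infty)$, and hence on $(1,\infty)$. But $Q'$ is unbounded as $V\downarrow1$. This contradiction proves the claim.

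Now fix $z$ and start with $x=0$ and $t_0=\tau_0$. Apply the claim, replace $(x,t_0)$ by $(x^*,t_0+Vr)$, and repeat until $t_0>\tau_1$. Each step advances time by at least $3r$. It leaves the earlier errors unchanged, because $z$ and $z_\star$ depend only on the past. The final path has $L^1(I)$ error at least $c\,r^\gamma|I|/2$, and (9) gives the result. ∎

### B.3 Proof of the Upper Bound in Theorem 3.1(ii)

Let $\alpha<1$, and suppose first that $h\le N^{-2}$. We construct a predictor of depth at most $C_0N$ with uniform error $O(N^{-2\gamma})$.

**Separating the linear part.** For $t\in I$, put $\bar y(v)=x^h_{tv}$. For $n\le N$, put $x^{(n)}_s=\Pi_n\bar y(s/t)$. By Lemma A.4, these paths have bounded $\alpha$-seminorms and satisfy
$$|x_s-x^{(n)}_s|\le C\big(\sqrt{t-s}/n+n^{-2}\big)^\alpha.$$
In particular,
$$|\mathcal D(x-x^{(N)})(t)|\le C\int_0^{N^{-2}}v^{\alpha-3/2}dv+C\int_{N^{-2}}^\infty(\sqrt v/N)^\alpha v^{-3/2}dv\le CN^{-2\gamma}.$$
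Take $n=\lfloor N/\log^2N\rfloor$. Lemma A.3 applies to $x$ and $x^{(n)}$ with $r=n^{-3/2}$ and $\delta=n^{-1}$. It gives
$$|R|\le Cn^{3\epsilon/2}\big(n^{-5\gamma/2}+n^{-3\gamma/2-1/4}\big).$$
Since $\gamma<1/2$, this is $o(N^{-2\gamma})$ for small $\epsilon$. Therefore
$$z_\star(t,x)=z_\star(t,x^{(n)})+\mathcal D(x^{(N)}-x^{(n)})(t)+O(N^{-2\gamma}).\tag{10}$$

**Passing to polynomials.** By Lemma A.5, the first term in (10) can be replaced by $P_m(t,\Pi_n\bar y)$ with $m=O(\log N)$. The second term is bounded. It equals $t^{-1/2}$ times a fixed linear combination of the moments $\int_0^1v^j\bar y(v)\,dv$ with $j\le4N$. Replace $t^{-1/2}$ by its Taylor polynomial of degree $N$ at $\tau$. The resulting function $\hat z$ is within $O(N^{-2\gamma})$ of $z_\star$.

**Passing to signatures.** By the shuffle identity, depths add under multiplication. Integration in time adds one to the depth. Hence
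$$t^{j+1}\int_0^1v^j\bar y(v)\,dv=\int_0^ts^jx^h_s\,ds$$
belongs to $\mathcal S_{j+2,h}$. Since $m(4n+1)=o(N)$, it follows that $t^{5N}\hat z\in\mathcal S_{7N,h}$ for large $N$.

Let $q$ be the Taylor polynomial of $t^{-5N}$ at $\tau$ of degree $CN$. If $C$ is large, Cauchy's estimate on the circle of radius $\tau-\tau_0/2$ gives $|q(t)t^{5N}-1|\le e^{-N}$ on $I$. The predictor $q(t)t^{5N}\hat z$ has the required depth and error.

For general $(N,h)$, apply this construction with $\lfloor\min(N/C_0,h^{-1/2})\rfloor$ in place of $N$, and use (9). For $\alpha=1$, embed $\mathcal X$ in a Hölder ball of slightly smaller exponent. ∎

### B.4 Proof of the Upper Bound in Theorem 3.1(iii)

We discretize a Fourier representation of the kernel, as in fast methods for heat potentials (Greengard & Lin, 2000):
$$k(v,y)=\frac1\pi\int_0^\infty\nu\sin(\nu y)e^{-\nu^2v/2}d\nu,\qquad k_m(v,y)=\frac1{\pi m}\sum_{|j|\le m^2}\nu_j^2\sin(\nu_jy)e^{-\nu_j^2v/2},$$
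where $\nu_j=e^{j/m}$. In the operator $K_{g^x}$, only arguments with $v\le u(\tau)$ and $|y|\le Cv^\alpha$ occur.

**The quadrature error.** In the variable $\log\nu$, the integrand is holomorphic on the strip of half-width $\pi/8$. It is bounded there by $|y||\nu|^3e^{|\nu y|-c|\nu|^2v}$, so its integrals along horizontal lines are at most $Cv^{\gamma-1}$ in absolute value. For a function that is holomorphic and decays on a strip of half-width $b$, with horizontal $L^1$ norms at most $A$, the trapezoidal rule of step $1/m$ has error at most $2A/(e^{2\pi bm}-1)$ (Trefethen & Weideman, 2014, Theorem 5.1). The infinite sum thus approximates $k$ within $Ce^{-cm}v^{\gamma-1}$.

The terms with $j<-m^2$ contribute $O(e^{-3m})$. After integration in $v$, those with $j>m^2$ contribute at most $\frac Cm\sum_{j>m^2}\nu_j^{-2\gamma}\le Ce^{-2\gamma m}$.

Replacing $k$ by $k_m$ in $K_g$ therefore gives an operator $K_{g,m}$ within $Ce^{-cm}$ of $K_g$. Put $f_m=(1+K_{g,m})^{-1}b_g$ and $S_m(t)=1-\int_0^tf_m$. Since $(1+K_g)^{-1}$ is uniformly bounded, Lemma A.2(b) shows that, for large $m$,
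$$|\log(f_m/S_m)-z_\star|\le Ce^{-cm}\qquad\text{on }I\times\mathcal X.$$

**Realization by a CDE.** Define the complex variables
$$U_j(t)=\int_0^te^{i\nu_j(g_t-g_s)-\nu_j^2(u(t)-u(s))/2}f_m(s)\,ds.$$
The state $(t,g,S_m,(U_j)_j)$ solves the closed system
$$dg=e^{\omega t}\big(\omega(w_\star-\mu)\,dt-dx\big),\qquad dS_m=-f_m\,dt,$$
$$dU_j=U_j\big(i\nu_j\,dg-\tfrac12\nu_j^2u'(t)\,dt\big)+f_m\,dt,$$
$$f_m=u'(t)\Big(k(u(t),g)-\frac1{\pi m}\sum_j\nu_j^2\operatorname{Im}U_j\Big).$$
Extended by zero for $t\le0$, the function $k(u(t),g)$ is smooth away from $t=g=0$. The states reached from paths in $\mathcal X$ lie in a compact set that avoids this singularity.

Choose a smooth function of the state that vanishes at the initial state and equals $\log(f_m/S_m)$ at all states reached at times $t\ge\tau_0$. Adjoin it as a coordinate, using the chain rule. Then cut off the vector fields outside a neighbourhood of the reachable states, and translate the initial state to $0$. This gives an element of $\mathcal C_{4m^2+6}$ with uniform error $Ce^{-cm}$. The bound follows from (9). ∎

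### B.5 Proof of the Lower Bound in Theorem 3.1(iii)

We use the Borsuk–Ulam theorem as in the theory of nonlinear widths (DeVore et al., 1989). Put $m=\sqrt p$.

**Pasts with distinguishable futures.** Let $F$ be the span of the functions $\sin(\pi jv/m)\mathbf 1_{[-m,0]}(v)$ for $1\le j\le p+1$. Every $\phi\in F$ with $\|\phi\|_2=1$ satisfies
$$\|\phi'\|_2\le2\pi m,\qquad\|\phi\|_\infty+\|\phi'\|_\infty\le Cm^2.$$
Define $\xi^\phi$ on $\mathbb R$ by $\xi^\phi(-e^v)=e^{-v/4}\phi(v)$ and $\xi^\phi=0$ on $[0,\infty)$. It is supported in $[-1,0]$ and, for large $p$, has Lipschitz constant at most $e^{2m}$. A change of variables gives
$$e^{3v/4}\,\mathcal D\xi^\phi(e^v)=-\frac{(\kappa*\phi)(v)}{\sigma\sqrt{2\pi}},\qquad\kappa(v)=\big(2\cosh(v/2)\big)^{-3/2}.$$
By the beta integral and Stirling's formula,
$$\hat\kappa(\nu)=|\Gamma(3/4+i\nu)|^2/\Gamma(3/2)\ge ce^{-\pi|\nu|}.$$
The bound on $\|\phi'\|_2$ places at least three quarters of the mass of $|\hat\phi|^2$ in $|\nu|\le4\pi m$. Thus $\langle\phi,\kappa*\phi\rangle\ge e^{-Cm}$, and
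$$\int_0^1|\mathcal D\xi^\phi(s)|\,ds\ge ce^{-m/4}\frac{\langle\phi,\kappa*\phi\rangle}{\|\phi\|_\infty}\ge e^{-C'm}.\tag{11}$$

**Two pasts with the same state.** For small $r$, the Lipschitz path
$$x^\phi_s=Le^{-2m}r^\alpha\,\xi^\phi\big((s-\tau_0)/r\big)$$
belongs to $\mathcal X$. For any CDE with $p$ states, $\phi\mapsto Z_{\tau_0}(x^\phi)$ is a continuous map from a $p$-dimensional sphere to $\mathbb R^p$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\phi$. Both paths vanish after $\tau_0$, so their predictions coincide on $I$.

On the other hand, Proposition 2.1 and (11) give
$$\int_{\tau_0}^{\tau_0+r}|z_\star(t,x^\phi)-z_\star(t,-x^\phi)|\,dt\ge r^{1+\gamma}\big(e^{-C_1m}-Cr^{\gamma/3}\big).$$
With $r=e^{-6C_1m/\gamma}$, the right side is at least $e^{-C_2m}$ for large $p$. The $L^1$ error on one of the two paths is at least half of this, and (9) completes the proof. ∎

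### B.6 Proof of Theorem 4.1

Put $\eta=h^{H-1/2}$. Choose $\alpha\in(1/2,H)$ and $\epsilon\in(0,\gamma/6)$ such that $7\gamma/3-\epsilon>2H-1$. Let $\mathcal F_j=\sigma(X_0,X_h,\dots,X_{jh})$ and
$$\Lambda=1+[X]_\alpha+\max_j\mathbb E\big([X]_\alpha\mid\mathcal F_j\big).$$
By Fernique's theorem and Doob's inequality, every moment of $\Lambda$ is bounded uniformly in $h$.

**Linearization.** Fix $t\in I$, and put $\mathcal F=\mathcal F_{\lfloor t/h\rfloor}$ and $\hat X=\mathbb E(X\mid\mathcal F)$. The Gaussian process $X-\hat X$ is independent of $\mathcal F$. It vanishes at the sampled times, so it is bounded by $\Lambda h^\alpha$ on $[0,t]$. Write $f=f(t,X)$, $\hat f=f(t,\hat X)$ and
$$d=z_\star(t,X)-z_\star(t,\hat X)=A+R,\qquad A=\mathcal D(X-\hat X)(t).$$
The variable $A$ is centred, Gaussian and independent of $\mathcal F$. Lemma A.3 with $r=h$ and $\delta=\sqrt h$ gives
$$|d|+|f-\hat f|\preceq h^{\gamma-\epsilon},\qquad\hat fR^2\preceq h^{7\gamma/3-\epsilon}=o(\eta^2).\tag{12}$$

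**The variance.** By self-similarity, $\operatorname{Var}A=2\sigma^{-2}\eta^2\rho(t/h)$ for a function $\rho$ that does not depend on $h$. Subtracting the observed polygon does not change conditional variances. Stationarity of increments then gives, for $j\in\mathbb N$ and $s\in[0,1)$,
$$\rho(j+s)=\operatorname{Var}\big(D^{1/2}(e\mathbf 1_{[-j,\infty)})(s)\,\big|\,X_{-1},\dots,X_{-j}\big).$$
For $s,s'\le1$ we have $\|e_s-e_{s'}\|_{L^2}\le C\min(|s-s'|^H,1)$. The half-derivatives above are therefore bounded in $L^2$ and converge in $L^2$ as $j\to\infty$. By martingale convergence, $\rho(j+s)$ tends boundedly to the integrand that defines $V_H$. In particular, $V_H<\infty$.

By (12), $\mathbb E\hat f$ converges uniformly to $\mathbb Ef(t,X)$, which is the bounded density of $T$. Averaging over the cells of the grid and using (12) again, we obtain
$$\int_I\mathbb E[fd^2]\,dt\sim\int_I\mathbb E[\hat f]\operatorname{Var}A\;dt\sim2\sigma^{-2}V_H\,\mathbb P(T\in I)\,\eta^2,\tag{13}$$
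provided that $V_H>0$.

To bound $V_H$ from below, use the Mandelbrot–Van Ness representation of $X$ by a Brownian motion $W$, and condition on all of $W$ up to time $0$. This can only reduce the variance. The remaining part of $X_s$ is
$$\frac{c_H}{\Gamma(H+1/2)}\int_0^s(s-v)^{H-1/2}dW_v,\qquad c_H^2=\Gamma(2H+1)\sin(\pi H).$$
Its half-derivative is $c_H\Gamma(H)^{-1}\int_0^s(s-v)^{H-1}dW_v$. Integrating the variance over $s\in[0,1]$ gives the stated lower bound.

**Upper bound.** Use the predictor $z=\min\big(z_\star(t,\hat X),\log(1/h)\big)$. There are three cases for the integrand $f\varphi(z-z_\star)$.

- If $|d|>h^{\gamma/2}$, the integrand is at most $Se^z+f|z-z_\star|\preceq1/h$. By (12), this event has probability smaller than any power of $h$, so its contribution is negligible.
- If $|d|\le h^{\gamma/2}$ and the truncation is active, then $z-z_\star\le1$, and the integrand is $\preceq f$ by Lemma A.2(b). In this case $S\le3h\|f(\cdot,X)\|_\infty$. Since $\int f\mathbf 1_{S\le s}\,dt\le s$, the expected contribution is $O(h)=o(\eta^2)$.
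- Otherwise the integrand is $f\varphi(-d)=(\frac12+o(1))fd^2$.

The upper bound now follows from (13).

**Lower bound.** Any $z\in\mathcal M_h$ has the form $z_\star(t,\hat X)+\zeta$, where $\zeta$ is $\mathcal F$-measurable. Fix $\ell>0$ and let $\psi(s)=\min(s^2,\ell^2)$. Uniformly in $s$,
$$\varphi(s)\ge\big(\tfrac12-o(1)\big)\,\eta^2\,\psi(s/\eta).$$
The function $\psi$ is bounded and Lipschitz. By (12), uniformly in $\zeta$ and $t$,
$$\mathbb E\big[f\,\psi((\zeta-d)/\eta)\big]=\mathbb E\big[\hat f\,\psi((\zeta-A)/\eta)\big]+o(1).$$
Among intervals of a given length, a centred Gaussian law gives the most mass to the centred one (Anderson, 1955). Conditioning on $\mathcal F$, we see that the last expectation is at least
$$\mathbb E[\hat f]\;\mathbb E\,\psi(A/\eta)\ge\mathbb E[\hat f]\,\big(\eta^{-2}\operatorname{Var}A-C\ell^{-2}\big).$$
Integrate over $I$ and use (13). Letting $h\to0$ and then $\ell\to\infty$ gives the matching lower bound. ∎
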